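# Signed Distance Functions Have Tensor Function Rank One, Two, or Infinity

Claude

*Autonomous unpublished manuscript*

**Abstract**—The low-rank tensor function representation (LRTFR) reconstructs a surface by fitting a function of finite function rank (F-rank), while an eikonal penalty pushes that function toward a signed distance function (SDF). However, it has not been determined when the two requirements are compatible. We prove that each component of the F-rank of a distance function in $\mathbb R^3$ equals $1$, $2$, or $\infty$, on every box and with no smoothness assumption. We list all distance functions of finite F-rank on $\mathbb R^3$. In every dimension, we show that a Lipschitz function of finite F-rank with zero eikonal loss is a sum of univariate functions. We then quantify the obstruction. On a non-affine analytic patch, uniform accuracy $\varepsilon$ costs rank of exact order $\log(1/\varepsilon)$. For every bounded connected solid other than a ball, in almost every orientation, it costs rank at least of order $\varepsilon^{-2/3}$ in each mode. This order is optimal mode by mode for smooth solids and polyhedra.

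**Index Terms**—Tensor factorization, signed distance function, eikonal equation, low-rank approximation

## 1 Introduction

Signed distance functions are a standard continuous description of shapes. They satisfy the eikonal equation $|\nabla s|=1$, and penalizing its residual allows them to be learned from raw point clouds [2]. Since volumetric data are expensive, SDFs are also often stored in low-rank tensor formats [3], [4].

Luo, Zhao, Li, Ng, and Meng [1] combine the two ideas. They define the F-rank of a function, show that finite F-rank is equivalent to a factorization
$$s(v)=\mathcal C\times_1f_x(v_1)\times_2f_y(v_2)\times_3f_z(v_3),$$
and upsample point clouds by training such a function with a loss containing the eikonal term
$$\int\big|\,|\nabla s(v)|^2-1\,\big|\,dv. \tag{1}$$
They attribute the robustness of the method to the low-rankness of the learned SDF.

Both classes are large. The factor functions and the size of the core are arbitrary, and every surface generates a solution of the eikonal equation. This raises a basic question: *which distance functions have finite F-rank, and how much rank do the others need?* This work makes the following contributions.

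**(i)** An analytic solution of the eikonal equation either has constant slope along a given axis, or cannot be approximated faster than exponentially in the rank of that mode (Theorem 1). The proof continues the solution to its real or complex caustic.

**(ii)** Each mode of an arbitrary distance function in $\mathbb R^3$ has rank $1$, $2$, or $\infty$ (Theorem 2). Exactly six F-ranks occur up to order, and the distance functions of finite F-rank on $\mathbb R^3$ form four explicit families.

**(iii)** We determine all Lipschitz functions of finite F-rank for which (1) vanishes (Theorem 3). Raising the rank above $2$ produces no new ones.

**(iv)** The ball is the only bounded connected solid whose SDF can be approximated faster than $r^{-3/2}$ by rank $r$ for a set of orientations of positive measure (Theorem 4).

### 1.1 Related Work

#### 1.1.1 Low-Rank Representation of Fields

Experiments indicate that sampled distance fields compress well although they are usually not exactly low-rank [3], [4]. Ashtari et al. [5] bound the error of a separable network by singular values computed from the signal, and observe that sharp oblique edges are costly. Tran and Truong [6] study how rank depends on coordinates, and show that an oblique analytic ridge has infinite rank unless its profile is an exponential polynomial. Exponential upper bounds for analytic kernels are well known [7], [8], as is slow decay for transported discontinuities [9]. The order $r^{-3/2}$ is the Kolmogorov width of a whole Sobolev class [10], [11]. In comparison, our lower bounds hold for each individual shape, with no formula for its SDF.

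#### 1.1.2 Finite Rank and Rigidity

Solutions of the eikonal equation that are differentiable on all of $\mathbb R^n$ are affine; see [12]. On a bounded box there is no such restriction, and our rigidity comes from the rank. To our knowledge, the finite-rank solutions have not been classified before.

Several of our tools are classical. Detecting finite rank by determinants of mixed derivatives goes back to Stéphanos [13]. Reducing a separated solution to ordinary differential equations is the method of invariant subspaces [14]. The two types of focal set in Sec. 5 are described in [15], and the singular arc in Sec. 8 is an instance of the propagation theorem of Albano and Cannarsa [16].

## 2 Main Results

### 2.1 Preliminaries

A *box* is a product of nonempty open intervals, bounded or not. When a mode $i$ is singled out, we write $v=(x,t)$ with $t=v_i$, and $B=X\times J$. "Analytic" means real analytic. Positive constants $c,C$ may depend on the function and the box, but never on the integers $r$ and $N$.

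**Definition 1** (F-rank [1]). For a function $u$ on a box $B\subset\mathbb R^n$, let $\operatorname{rank}_i[u]$ be the least $r$, possibly $\infty$, for which
$$u(x,t)=f(x)\cdot g(t),\qquad f:X\to\mathbb R^r,\quad g:J\to\mathbb R^r. \tag{2}$$
Equivalently, it is the supremum of the ranks of the mode-$i$ unfoldings of all tensors sampled from $u$. The F-rank is the vector of these $n$ numbers.

When $r$ is minimal, the components of $f$ are linearly independent, and so are those of $g$. Each component is then a linear combination of slices of $u$. In particular, $f$ and $g$ are Lipschitz if $u$ is. We measure approximation by
$$E^{(i)}_r(u;B):=\inf\Big\{\sup_B|u-\tilde u|:\ \operatorname{rank}_i[\tilde u]\le r\Big\}.$$
We write $E_r(u;B)$ when all modes are constrained, so that $E_r^{(i)}\le E_r$.

**Definition 2.** A *distance function* is a continuous $s:\mathbb R^3\to\mathbb R$ with $|s|=\operatorname{dist}(\cdot,\Gamma)$, where $\Gamma$ is a nonempty closed set of zero volume.

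This includes signed and unsigned distances. Such a function is $1$-Lipschitz, and $|\nabla s|=1$ almost everywhere (a.e.). We use two standard facts about the distance $d$ from any nonempty closed set $\Gamma$ [17].

- **(D1)** The function $d^2-|v|^2$ is concave. Hence, along a line with arclength $t$, the function $d\,\partial_td-t$ is nonincreasing, and $\partial_t^2d\le1/d$ off $\Gamma$ in the sense of distributions. In particular, if $d\,|\partial_td|\ge m>0$ a.e. on a segment shorter than $2m$, then the sign of $\partial_td$ can change there only from $+$ to $-$.
- **(D2)** The function $d$ is differentiable at $v\notin\Gamma$ exactly when $v$ has a unique nearest point in $\Gamma$. In that case $\nu=\nabla d(v)$ is a unit vector, and $d(v-\lambda\nu)=d(v)-\lambda$ and $\nabla d(v-\lambda\nu)=\nu$ for $0\le\lambda<d(v)$.

### 2.2 Rank of Analytic Solutions

We begin with the analytic case, on which the classification rests.

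**Theorem 1** (see proof in Sec. 5). *Let $u$ be analytic on a box $B\subset\mathbb R^n$, $n\ge2$, with $|\nabla u|=1$. For each mode $i$, either $\partial_iu$ is constant, or*
$$E_r^{(i)}(u;B)\ge e^{-Cr}\qquad\text{for all }r\ge1 .$$
*If $B$ is bounded and $u$ is analytic near $\overline B$, then $E_r(u;B)\le Ce^{-cr}$.*

Thus every non-affine analytic patch of an SDF needs rank $\Theta(\log(1/\varepsilon))$. Learned factor functions can improve on polynomial ones only by a constant factor in the rank.

**Remark 1.** The statement is specific to the real eikonal equation. The rank-one function $x^2/(2t)$ solves the Hamilton–Jacobi equation $u_t+u_x^2/2=0$. The complex polynomial $v_3+(v_1+\mathrm iv_2)^2$ solves $\sum_j(\partial_ju)^2=1$.

### 2.3 F-Rank of General Distance Functions

A distance function need not be analytic anywhere. Nevertheless, its rank is equally rigid.

**Theorem 2** (Rank trichotomy, see proof in Sec. 6). *Let $s$ be a distance function restricted to a box $B\subset\mathbb R^3$. Then $\operatorname{rank}_i[s]$ is finite if and only if $s(x,t)=a(x)+b(t)$ on $B$. In that case there is $c_i\in[0,1]$ such that*
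$$|b'|=c_i,\qquad|\nabla a|^2=1-c_i^2\qquad\text{a.e.}$$
*The rank is $1$ if $c_i\in\{0,1\}$, and $2$ otherwise.*

Where $\Gamma\cap B$ is a smooth surface, finite rank therefore forces its normal line to make a constant angle with the $i$-th axis. Such surfaces are studied in [18].

**Corollary 1.** *Up to order, the F-ranks of distance functions on boxes are exactly*
$$(1,1,1),\quad(2,2,1),\quad(2,2,2),\quad(\infty,\infty,1),\quad(\infty,\infty,2),\quad(\infty,\infty,\infty).$$
*If $\Gamma$ is a compact subset of $B$, the F-rank is $(\infty,\infty,\infty)$.*

*Proof.* If two modes have finite rank, then both variables split off, so $s$ is a sum of three univariate functions. This gives the first three triples, according to the number of nonconstant summands. Planes realize them. By Theorem 2, the only other candidates are the last three. They are realized by the cylinder $(v_1^2+v_2^2)^{1/2}-1$, the double cone $((v_1^2+v_2^2)^{1/2}-|v_3|)/\sqrt2$, and the sphere $|v|-1$.

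Suppose that $\Gamma\subset B$ is compact and mode $i$ has finite rank. Beyond a point of $\Gamma$ with largest $t$, the function $|s|$ grows at unit speed in $t$. Thus $c_i=1$ and $s$ depends on $t$ alone. Its zero set is then not compact in $B$, a contradiction. ∎

On the whole space, the finite-rank examples can be listed.

**Proposition 1.** *Up to translation and permutation of the coordinates, the distance functions of finite F-rank on $\mathbb R^3$ are the following, where $c_1,c_2>0$ and $c_1^2+c_2^2=1$:*

1. *those depending on $v_1$ alone (parallel planes);*
2. *the affine ones (a single plane);*
3. *$c_1|v_1|-c_2|v_2|$ (two crossing planes);*
4. *$T(c_1v_1)-T(c_2v_2)$ with $T=\operatorname{dist}(\cdot,L\mathbb Z)$ and $L>0$ (a checkerboard of rhombic prisms).*

*Proof.* The absolute values of the last two functions are $\min_\pm|c_1v_1\pm c_2v_2|$ and $\min_{\pm,\,k\in\mathbb Z}|c_1v_1\pm c_2v_2-kL|$. Hence they are distance functions.

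Conversely, Theorem 2 gives $s=\sum_ia_i(v_i)$ with $|a_i'|=c_i$ a.e. Call $a_i$ *active* if $c_i>0$. By (D1), if an active $a_i$ has a local minimum at $p$, then $s\le0$ on the plane $v_i=p$. Likewise, a local maximum forces $s\ge0$ on that plane. If no active summand has a local extremum, then all are monotone and $s$ is affine.

Outside cases 1 and 2, we may therefore assume that $a_1,a_2$ are active and, after changing the sign of $s$ if necessary, that $a_1$ has a local minimum value $m$. Then $m+\sup a_2+\sup a_3\le0$. An active function without local maxima is monotone, or decreases and then increases, so it is unbounded above. Thus $a_2$ has a local maximum value $M$, and
$$0\le\inf a_1+M+\inf a_3\le m+\sup a_2+\sup a_3\le0 .$$
Consequently $a_3$ is constant, $m=\inf a_1$, and $M=\sup a_2$, for every choice of $m$ and $M$. Hence $s=b_1(v_1)-b_2(v_2)$, where each $b_i\ge0$ has a nonempty zero set $Z_i$ and no positive local minimum. It follows that $b_i=c_i\operatorname{dist}(\cdot,Z_i)$, with $Z_i$ closed and null.

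If both $Z_i$ are single points, we obtain case 3. Otherwise some $b_i$ has a local maximum. The same argument with reversed signs shows that all local maximum values of $b_1$ and $b_2$ equal $\sup b_1=\sup b_2=:L/2$. Every component of $\mathbb R\setminus Z_i$ then has length $L/c_i$, which is case 4. ∎

### 2.4 Tensor Functions with Zero Eikonal Loss

The term (1) also vanishes on many Lipschitz functions that are not distances. The next result covers them.

**Theorem 3** (see proof in Sec. 7). *Let $u$ be a Lipschitz function of finite F-rank on a box in $\mathbb R^n$. Then $|\nabla u|=1$ a.e. if and only if*
$$u(v)=\sum_{i=1}^na_i(v_i),\qquad|a_i'|=c_i\ \text{ a.e.},$$
*for constants $c_i$ with $\sum_ic_i^2=1$.*

The following consequence is uniform over the depth, width, and weights of the factor networks, and over all continuously differentiable activations.

**Corollary 2.** *Given a bounded box $B$, an integer $r$, and $\delta>0$, there is $\varepsilon>0$ with the following property. Every $u\in C^1(B)$ with all ranks at most $r$ and $\sup_B\big||\nabla u|^2-1\big|\le\varepsilon$ is uniformly within $\delta$ of an affine function.*

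*Proof.* Suppose that $u_k$ are counterexamples with residuals tending to zero. After subtracting constants and passing to a subsequence, they converge uniformly to a $1$-Lipschitz function $u$. Its ranks are at most $r+1$, because minors pass to the limit.

Fix $a\in B$ and a small $\rho>0$. Follow integral curves of $\pm\nabla u_k/|\nabla u_k|$ from $a$ for length $\rho$. In the limit we obtain points $b^\pm$ with $u(b^\pm)=u(a)\pm\rho$ and $|b^\pm-a|=\rho$. Then
$$u(b^+)-|v-b^+|\le u(v)\le u(b^-)+|v-b^-|,$$
with equality at $v=a$. So $u$ is differentiable everywhere, with unit gradient. By Theorem 3, $u=\sum_ia_i(v_i)$, and each $(a_i')^2$ is constant. Derivatives have the intermediate value property, so $u$ is affine, a contradiction. ∎

### 2.5 Low-Rank Approximation of Bounded Solids

A *solid* is a nonempty, bounded, connected open set $\Omega\subset\mathbb R^3$. Its SDF $s_\Omega$ is the distance from $\partial\Omega$, taken negative in $\Omega$. On a box containing the solid, the nonsmooth points of $s_\Omega$ must also be approximated.

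**Theorem 4** (see proof in Sec. 8). *Let $\Omega$ be a solid.*

**(i)** *If $\Omega$ is not a ball, then for almost every rotation $\mathbf Q$, every bounded box $B\supset\mathbf Q\Omega$, and every mode $i$,*
$$E_r^{(i)}(s_{\mathbf Q\Omega};B)\ge c\,r^{-3/2}\qquad\text{for all }r\ge1.$$

**(ii)** *If $\Omega$ is a $C^2$ domain or is semialgebraic (e.g., a polyhedron), then $E_r^{(i)}(s_\Omega;B)\le Cr^{-3/2}$ for every bounded box and every mode.*

**(iii)** *If $\Omega$ is a ball, then $E_r(s_\Omega;B)\le Ce^{-c\sqrt r}$ for every bounded box.*

The new part is (i), which assumes nothing about $\partial\Omega$. Parts (ii) and (iii) follow from classical approximation theory. They show that the exponent in (i) is sharp and that the exception is necessary.

## 3 Discussions

### 3.1 Influences of the Eikonal Penalty

Our obstructions concern distance values, and do not prevent a low-rank function from having the correct zero set. For example, $|v|^2-1$ has F-rank $(2,2,2)$. They are therefore consistent with the good reconstructions reported in [1].

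The form of the penalty also matters. With $T=\operatorname{dist}(\cdot,\mathbb Z)$, the functions
$$u_k=\sin(v_1+v_2)\big(2^{-1/2}+k^{-1}T(kv_3)\big)$$
have F-rank $(2,2,1)$ and satisfy $|\nabla u_k|^2=1+O(1/k)$ a.e., but their limit is not affine. Thus Corollary 2 fails for Lipschitz functions. Rounding the corners of $T$ shows that it also fails if the supremum is replaced by the integral (1).

### 3.2 Influences of the Tensor Format

A function of CP rank $r$ has all mode ranks at most $r$. A function with tensor train ranks at most $r$ has first and last mode ranks at most $r$. Our lower bounds for those modes therefore apply to both formats. They do not cover models that apply a nonlinear decoder after the factorization.

### 3.3 Remaining Questions

Theorem 4 is sharp one mode at a time. When all modes are constrained, it and trilinear interpolation give only $cr^{-3/2}\le E_r\le Cr^{-1}$. We also leave open whether the lower bound in Theorem 1 extends to non-analytic distance functions of infinite rank, and whether Theorem 2 holds in dimensions above three.

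## 4 Conclusions

We have determined when finite F-rank is compatible with the eikonal equation. Exact representation occurs only through additive separation, so rank two achieves everything that any finite rank does. Approximation costs logarithmic rank on non-affine analytic patches. In almost every orientation, it costs polynomial rank for all solids except balls. These limits hold for every parameterization of the factor functions.

## 5 Proof of Theorem 1

The upper bound is Bernstein's estimate for tensor-product polynomials of degree below $r$ in each variable. For the lower bound, suppose that $\partial_iu$ is not constant. Then $\partial_j\partial_iu\not\equiv0$ for some $j\ne i$. Indeed, otherwise differentiating $|\nabla u|^2=1$ gives $\partial_iu\,\partial_i^2u=0$, so $(\partial_iu)^2$ is constant. Relabel the coordinates so that $j=1$ and $i=2$. For an analytic function $h$, put
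$$W_N[h]:=\det\Big(\frac{\partial_1^j\partial_2^kh}{j!\,k!}\Big)_{0\le j,k<N}.$$
Part 1 bounds these determinants from below when $h$ has a suitable complex singularity. Part 2 finds such a singularity for $h=\partial_1\partial_2u$. Part 3 converts the determinant bound into an approximation bound.

### Part 1. Oblique Poles Force Large Determinants

Let $h$ be analytic near $a\in\mathbb R^n$. We say that $h$ has an *oblique pole* if there are a connected complex $n$-manifold $M$, a holomorphic map $\Phi:M\to\mathbb C^n$, and a meromorphic function $H$ on $M$ with the following properties.

- The map $\Phi$ sends some open set biholomorphically onto a neighborhood of $a$, and $H=h\circ\Phi$ on that set.
- The function $H$ has a pole along a piece $D$ of smooth hypersurface, $\Phi|_D$ is an immersion, and neither coordinate vector $e_1,e_2$ is tangent to $\Phi(D)$.

**Lemma 1.** *If $h$ has an oblique pole, then so does $\partial_2h$. Moreover, for every small closed real ball $K$ centered at $a$, we have $\max_K|W_N[h]|\ge e^{-CN^2}$ for all $N\ge1$.*

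*Proof.* Let $M^\circ$ be the set where $d\Phi$ is invertible and $H$ is holomorphic. It is the complement of a proper analytic subset, so it is connected. The operators $\partial_1,\partial_2$ lift to meromorphic vector fields on $M$, and $W_N:=W_N[H]$ is holomorphic on $M^\circ$. Cauchy's estimates give
$$|W_N|\le e^{CN^2}\quad\text{on each compact subset of }M^\circ. \tag{3}$$

Choose local coordinates $(\zeta,y)$ on $\mathbb C^n$ with $\Phi(D)=\{\zeta=0\}$. Near a generic point of $D$, the function $\zeta\circ\Phi$ is a power of a defining function $z$ of $D$. Since $\Phi|_D$ is an immersion, $(z,y)$ are coordinates on $M$. Centering them at that point, we have
$$\Phi(z,y)=(z^m,y),\qquad H=z^{-\ell}b(z,y),\qquad m,\ell\ge1,\quad b(0)\ne0 .$$
By assumption, the values $\zeta_1,\zeta_2$ of $\partial_1\zeta,\partial_2\zeta$ at the center are nonzero. The lift of $\partial_i$ is $(\partial_i\zeta)\,m^{-1}z^{1-m}\partial_z$ plus a holomorphic combination of $y$-derivatives. Put $\alpha=\ell/m$ and $(\alpha)_k=\alpha(\alpha+1)\cdots(\alpha+k-1)$. Induction gives
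$$\partial_1^j\partial_2^kH=z^{-\ell-m(j+k)}b_{jk},\qquad b_{jk}(0)=(-1)^{j+k}(\alpha)_{j+k}\,\zeta_1^j\zeta_2^k\,b(0),$$
where all $b_{jk}$ are holomorphic on one polydisc. Taking $(j,k)=(0,1)$ proves the first assertion.

The numbers $(\alpha)_k$ are the moments of a gamma distribution. The norms of the monic Laguerre polynomials therefore give the classical identity
$$\det\big((\alpha)_{j+k}\big)_{j,k<N}=\prod_{j<N}j!\,(\alpha)_j .$$
Hence $z^{\ell N+mN(N-1)}W_N$ is holomorphic on the polydisc, and its modulus at the center is
$$|b(0)|^N\,|\zeta_1\zeta_2|^{N(N-1)/2}\prod_{j<N}\frac{(\alpha)_j}{j!}\ \ge\ e^{-CN^2}.$$
Here we used $(\alpha)_j/j!\ge\min(1,\alpha)^j$. By the maximum principle, $\max_{K_1}|W_N|\ge e^{-CN^2}$ on a fixed circle $K_1=\{|z|=z_0,\ y=0\}\subset M^\circ$.

Regard $K$ as a subset of $M^\circ$. There are a compact set $K_2\subset M^\circ$ and $\theta\in(0,1)$ such that every holomorphic $F$ on $M^\circ$ satisfies
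$$\max_{K_1}|F|\le\big(\max_K|F|\big)^\theta\big(\max_{K_2}|F|\big)^{1-\theta}.$$
This is the usual propagation of smallness. The two-constants theorem, applied in each variable, passes from a real cube in $K$ to a polydisc. Hadamard's three-circles theorem then passes along finitely many chains of polydiscs to $K_1$. Taking $F=W_N$ and using (3) finishes the proof. ∎

### Part 2. The Caustic Supplies an Oblique Pole

**Lemma 2.** *If $u$ is analytic, $|\nabla u|=1$, and $h=\partial_1\partial_2u\not\equiv0$, then $h$ has an oblique pole for some base point $a$.*

*Proof.* Write $\nu=\nabla u$ and $\mathbf A=\nabla^2u$. Differentiating the equation gives $\mathbf A\nu=0$ and $\partial_\nu\mathbf A=-\mathbf A^2$. Work in a small ball where $h\ne0$ and the number of distinct eigenvalues of $\mathbf A$ is constant. There $\mathbf A=\sum_l\kappa_l\mathbf P_l$, with analytic eigenvalues and orthogonal projections. After shrinking the ball, one of these pairs $(\kappa,\mathbf P)$ satisfies
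$$\kappa\ne0,\qquad e_1\cdot\mathbf Pe_2\ne0. \tag{4}$$
Let $E$ be the range of $\mathbf P$, let $k=\dim E$, and put $E'=(E\oplus\mathbb R\nu)^\perp$. Note that $E\perp\nu$.

Differentiating $\mathbf{AP}=\kappa\mathbf P$ in a direction $w$ and multiplying on the left by $\mathbf P$ gives $\mathbf P(\partial_w\mathbf A)\mathbf P=(\partial_w\kappa)\mathbf P$. Thus $\partial_\nu\kappa=-\kappa^2$. Moreover, for orthonormal $p,p'\in E$,
$$\partial_p\kappa=\nabla^3u(p,p',p')=(\partial_{p'}\kappa)\,p\cdot p'=0. \tag{5}$$
The focal map $\varphi(v)=v-\nu/\kappa$ has differential
$$d\varphi(w)=w-\kappa^{-1}\mathbf Aw+\kappa^{-2}(\partial_w\kappa)\nu .$$
It annihilates $\nu$ and sends $p\in E$ to $\kappa^{-2}(\partial_p\kappa)\nu$. It maps $E'$ injectively onto the graph of a linear map $E'\to\mathbb R\nu$.

*Case 1: $\partial_p\kappa\ne0$ at some point $a$, for some $p\in E$.* By (5), $k=1$. Let $S$ be the level set of $u$ through $a$, and let $S_{\mathbb C}$ be a small connected complexification. Define
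$$M=S_{\mathbb C}\times\mathbb C,\qquad\Phi(y,\lambda)=y+\lambda\nu(y).$$
This map is locally biholomorphic at $(a,0)$. Since $\mathbf A\nu=0$, we have $\nu(v+\lambda\nu(v))=\nu(v)$ for small real $\lambda$. Differentiating in $v$ gives $\mathbf A(v+\lambda\nu)=\mathbf A(v)(\mathbf I+\lambda\mathbf A(v))^{-1}$. Hence $h\circ\Phi$ extends to the meromorphic function
$$H(y,\lambda)=\sum_l\frac{\kappa_l(y)\;e_1\cdot\mathbf P_l(y)e_2}{1+\lambda\kappa_l(y)} .$$
By (4), it has a pole along $D=\{\lambda=-1/\kappa(y)\}$, where $\Phi=\varphi(y)$. At $a$, the differential $d\varphi$ maps $T_aS=E\oplus E'$ bijectively onto $\mathbb R\nu\oplus E'=E^\perp$. By (4), this hyperplane contains neither $e_1$ nor $e_2$. The pole is oblique.

*Case 2: $\partial_p\kappa=0$ throughout the ball, for all $p\in E$.* Now the real focal set has codimension at least two, and the required pole is complex. The map $\varphi$ has constant rank $n-1-k$. Near a point $a$, its image is an analytic manifold $\Sigma$, possibly a point. The normal space of $\Sigma$ at $\varphi(v)$ contains $E$, and $\nu(v)$ is not tangent to $\Sigma$.

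The function $u-1/\kappa$ has differential $\nu\cdot d\varphi$. It therefore equals $\rho\circ\varphi$ for an analytic function $\rho$ on $\Sigma$. The tangential part of $\nu(v)$ is then $q(\sigma):=\nabla_\Sigma\rho(\sigma)$, where $\sigma=\varphi(v)$, and $|q|<1$. Choose an analytic orthogonal normal frame $n_0,\dots,n_k$ on $\Sigma$ with $|n_j|^2=1-|q|^2$. With $\lambda=1/\kappa$, we can write
$$v=\sigma+\lambda q(\sigma)+w,\qquad\nu=q(\sigma)+\frac w\lambda,\qquad w=\sum_{j=0}^k\omega_jn_j(\sigma),\qquad\sum_{j=0}^k\omega_j^2=\lambda^2. \tag{6}$$

Let $\Sigma_{\mathbb C}$ be a small connected complexification, and set
$$M=\Sigma_{\mathbb C}\times\Big\{(\omega,\lambda)\in\mathbb C^{k+2}\setminus\{0\}:\ \textstyle\sum_j\omega_j^2=\lambda^2\Big\}.$$
Since $k\ge1$, the quadric is irreducible, so $M$ is a connected complex $n$-manifold. Define $\Phi$ by the first formula in (6). The analytic map $v\mapsto(\sigma,\omega,\lambda)$ is a right inverse of $\Phi$ near $a$, so $\Phi$ is locally biholomorphic there. By (6), $\partial_1u$ extends to the meromorphic function $q_1+w_1/\lambda$.

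On the hypersurface $D=\{\lambda=0\}$ we have $\Phi=\sigma+w$. The map $(\sigma,\omega)\mapsto\sigma+w$ is locally biholomorphic at $(\varphi(a),0)$. Hence $\Phi|_D$ is an immersion for $\sigma=\varphi(a)$ and small $\omega$. With the complex bilinear dot product, we have $w\cdot w=0$ and $w\cdot d\sigma=0$ on $D$. Thus $w\cdot d\Phi=0$ on $D$, and the tangent hyperplane of $\Phi(D)$ is $w^\perp$.

It remains to find a small such $w$ with $w_1w_2\ne0$. By (4), the projections of $e_1$ and $e_2$ onto the real normal space at $\varphi(a)$ are nonzero. Take orthonormal normal vectors $p,p'$ whose span contains both projections, and let $w$ be a small positive multiple of $p+\mathrm ip'$. Then $w\cdot w=0$ and $w_1w_2\neq0$. So $\partial_1u$ has an oblique pole, and so does $h$ by Lemma 1. ∎

### Part 3. From Determinants to Approximation

Let $K\subset B$ be the ball given by Lemmas 1 and 2. Fix $\delta,A>0$ such that, for every $a\in K$, the function
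$$F(\alpha,\beta)=u(a+\delta\alpha e_1+\delta\beta e_2)$$
is holomorphic and bounded by $A$ for $|\alpha|,|\beta|\le25$, with the real points of this range lying in $B$. Given $r$, put $N=2r$ and choose $a\in K$ maximizing $|W_N[h]|$. Let $\mathbf S$ be the matrix of Taylor coefficients of $F$ with indices $1\le j,k\le N$. Its entries are bounded by $A$, and
$$|\det\mathbf S|=\delta^{N(N+1)}(N!)^{-2}\,|W_N[h](a)|\ge e^{-Cr^2}. \tag{7}$$

Consider polynomial interpolation at $L\ge2$ equally spaced nodes of $[-1,1]$. On the closed unit disc, the moduli of the Lagrange polynomials sum to at most
$$\sum_{j=0}^{L-1}\frac{(L-1)^{L-1}}{j!\,(L-1-j)!}\le(2e)^{L-1}\le6^L.$$
By Hermite's formula, interpolating $F$ in one variable has error at most $2A\cdot12^{-L}$ on that disc. Interpolating in both variables therefore has error at most $2A(1+6^L)12^{-L}\le4A\cdot2^{-L}$ on the unit bidisc.

Suppose that $\operatorname{rank}_2[\tilde u]\le r$ and $\sup_B|u-\tilde u|\le\varepsilon$. The interpolant of the corresponding samples of $\tilde u$ is a sum of $r$ products of univariate polynomials. On the unit bidisc, it differs from $F$ by at most
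$$\varepsilon'=4A\cdot2^{-L}+36^L\varepsilon .$$
By Cauchy's estimates, $\mathbf S$ is entrywise within $\varepsilon'$ of a matrix of rank at most $r$. So its first $r$ singular values are at most $NA$, and its last $r$ are at most $N\varepsilon'$. Now (7) gives $(N^2A\varepsilon')^r\ge e^{-Cr^2}$. Hence $\varepsilon'\ge e^{-C_1r}$, with $C_1$ independent of $L$. Choose $L=O(r)$ such that $4A\cdot2^{-L}\le\frac12e^{-C_1r}$. Then $\varepsilon\ge\frac12\,36^{-L}e^{-C_1r}\ge e^{-Cr}$. ∎

## 6 Proof of Theorem 2

Part 1 shows that a finite-rank variable is analytic up to folding. Part 2 removes the folds for distance functions. Part 3 transports analyticity along rays to the other two variables, so that Theorem 1 applies.

### Part 1. Unfolding a Finite-Rank Variable

**Lemma 3.** *Let $u$ be Lipschitz on a box $X\times J\subset\mathbb R^n$, with $|\nabla u|=1$ a.e. and finite rank in $t$.*

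**(i)** *There is a Lipschitz function $P\ge0$ with $(\partial_tu)^2=P$ a.e.*

**(ii)** *On any box where $P>0$, we have $\partial_tu=\epsilon(t)\sqrt{P}$ for a.e. $t$ and all $x$, with a measurable sign $\epsilon(t)=\pm1$.*

**(iii)** *Near any point $(x_0,t_0)$ where $P>0$, we have $u(x,t)=f(x)\cdot G(\tau(t))$. Here $\tau(t)=\int_{t_0}^t\epsilon$, and $G$ is analytic near $0$.*

*Proof.* Take a minimal factorization (2), so that $f$ and $g$ are Lipschitz. For a.e. $(x,t)$,
$$\big(f(x)\cdot g'(t)\big)^2=1-\Big|\sum_jg_j(t)\nabla f_j(x)\Big|^2. \tag{8}$$
The left side is Lipschitz in $x$, uniformly in $t$. The right side is Lipschitz in $t$, uniformly in $x$. Let $R$ be the full-measure set of $x$ at which $f$ is differentiable and (8) holds for a.e. $t$. For two points of $R$, the Lipschitz estimate in $x$ holds for the right side at a.e. $t$, and hence at every $t$. The right side therefore extends from $R\times J$ to a Lipschitz function $P$. This proves (i).

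For a.e. $t$, the continuous function $x\mapsto f(x)\cdot g'(t)$ has square $P(x,t)$ a.e., and hence everywhere. Its sign is constant on connected sets where $P>0$. This proves (ii).

For (iii), restrict to a box where $P>0$, and take $f,g,R$ for that box. Since $R$ is dense, there are $x_1,\dots,x_r\in R$ such that the vectors $f(x_k)$ form a basis. After a change of basis, $g_k(t)=u(x_k,t)$. By (ii), $g'=\epsilon(t)V(g)$ a.e., where
$$V_k(z)=\Big(1-\Big|\sum_jz_j\nabla f_j(x_k)\Big|^2\Big)^{1/2}.$$
The field $V$ is analytic near $g(t_0)$, because $P(x_k,t_0)>0$. Let $G$ be the analytic solution of $G'=V(G)$ with $G(0)=g(t_0)$. Then $G\circ\tau$ and $g$ solve the same initial value problem. They agree near $t_0$ by Gronwall's inequality. ∎

### Part 2. Reduction to a Local Claim

Suppose that $s$ has finite rank in $t$ on $B$, and let $P$ be given by Lemma 3. It suffices to show that $P$ is a constant $c_i^2$. Indeed, Lemma 3 (ii) then gives $s=a(x)+b(t)$ with $|b'|=c_i$ a.e., and this is immediate if $c_i=0$. The eikonal equation gives $|\nabla a|^2=1-c_i^2$. A nonzero function of the form $a(x)+b(t)$ has rank $2$ if both summands are nonconstant, and rank $1$ otherwise.

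We show that $\nabla P=0$ a.e. This holds a.e. on $\{P=0\}$, and $\Gamma$ is null. So consider a small box in $\{P>0\}\setminus\Gamma$. Changing the sign of $s$, we may assume that $s=d$ there. By (D1), the sign $\epsilon(t)$ changes at most once. After removing at most one plane $t=\text{const}$, we obtain boxes on which $\tau$ is affine, so that $d=f(x)\cdot g(t)$ with $g$ analytic.

We claim that $\partial_t^2d\equiv0$ on each such box. Granting this, $d=a_0(x)+t\,a_1(x)$ with $a_0,a_1$ Lipschitz. For a.e. $x$, the identity $|\nabla a_0+t\nabla a_1|^2+a_1^2=1$ holds for all $t$ in an interval. Its quadratic coefficient gives $\nabla a_1=0$. Hence $P=a_1^2$ is constant on the box, as required.

### Part 3. Transport of Analyticity along Rays

Suppose that the claim fails. The function $\partial_t^2d$ is continuous, so we may shrink to a box $X\times J$ on which it never vanishes. Take a minimal factorization $d=f\cdot g$ of length $r$ on this box. Then $f$ is Lipschitz and $g$ is analytic.

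Let $x$ be any point at which $f$ is differentiable. For every $t\in J$, the function $d$ is differentiable at $(x,t)$. Its unit gradient $(p(t),w(t))\in\mathbb R^2\times\mathbb R$ is analytic in $t$. Since $|w|\le1$ and $w'\ne0$, we have $|w|<1$, so $p\ne0$. Define
$$\Psi(t,\lambda)=\big(x-\lambda p(t),\ t-\lambda w(t)\big).$$
By (D2), for small $\lambda\ge0$,
$$d(\Psi(t,\lambda))=d(x,t)-\lambda,\qquad\nabla d(\Psi(t,\lambda))=(p(t),w(t)). \tag{9}$$

We first show that $\det(p,p')\not\equiv0$. Otherwise $p=|p|e$ for a fixed unit vector $e$, and $\Psi$ takes values in the plane $\{(x+\mu e,z)\}$. In the coordinates $(\mu,z)$, its Jacobian at $\lambda=0$ is $|p|\ne0$. Thus $\Psi$ is also an analytic local diffeomorphism at some point with small $\lambda>0$. By (9), the function $d(x+\mu e,z)$ is analytic with unit gradient on some rectangle. It has finite rank, so Theorem 1 with $n=2$ makes its $z$-derivative constant. Then $w$ is constant on an interval, contrary to $w'\ne0$.

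By analyticity, $\det(p,p')\ne0$ outside a discrete set of $t$. For such $t$ and small $\lambda>0$, the map $(t,\lambda)\mapsto x-\lambda p(t)$ has nonzero Jacobian $\pm\lambda\det(p,p')$. The image of $\Psi$ is then locally an analytic graph over an open subset of $X$. Since the admissible points $x$ are dense, (9) yields the following statement.

> Every box $X'\times J'\subset X\times J$ admits a box $X''\subset X'$ and an analytic map $T:X''\to J'$ such that $y\mapsto d(y,T(y))$ is analytic.

The components of $g$ are independent. Hence there are intervals $J_1,\dots,J_r\subset J$ such that $g(t_1),\dots,g(t_r)$ form a basis whenever $t_k\in J_k$. Apply the statement $r$ times to obtain nested boxes $X_1\supset\dots\supset X_r$ and maps $T_k:X_k\to J_k$. On $X_r$, the linear system
$$f(y)\cdot g(T_k(y))=d(y,T_k(y)),\qquad k=1,\dots,r,$$
has an invertible analytic matrix and an analytic right side. So $f$ is analytic on $X_r$, and $d$ is analytic on $X_r\times J$. Theorem 1 now makes $\partial_td$ constant there. This contradicts $\partial_t^2d\ne0$ and proves the claim. ∎

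## 7 Proof of Theorem 3

Only the forward implication needs proof, and we may assume $n\ge2$. Lemma 3 gives continuous functions $P_i\ge0$ with $P_i=(\partial_iu)^2$ a.e., so $\sum_iP_i=1$ everywhere. Call a point *maximal* if the number of positive $P_i$ there is as large as possible. We show that $(P_1,\dots,P_n)$ is constant near every maximal point $a$.

Let $I=\{i:P_i(a)>0\}$. On a small box around $a$, we have $P_i>0$ for $i\in I$. By maximality, $P_i\equiv0$ there for $i\notin I$, so $u$ does not depend on those variables. For $i\in I$, Lemma 3 (iii) shows that all mode-$i$ fibers of $u$ lie in the span of finitely many functions $G^{(i)}_j\circ\tau_i$. Here each $G_j^{(i)}$ is analytic near $0$, and $|\tau_i'|=1$ a.e.

Interpolating in one mode after another shows that $u$ lies in the tensor product of these spans. Thus, near $a$,
$$u(v)=U\big((\tau_i(v_i))_{i\in I}\big),$$
where $U$ is analytic and of finite F-rank on a cube in $\mathbb R^I$. By the chain rule and continuity, $|\nabla U|=1$ on the product of the ranges of the $\tau_i$. This product has nonempty interior, so $|\nabla U|=1$ on the whole cube. Hence $U$ is affine: this is immediate if $|I|=1$, and follows from Theorem 1 otherwise. Therefore all $P_i$ are constant near $a$.

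The set on which $(P_1,\dots,P_n)$ takes its value at $a$ is closed. It consists of maximal points, so it is also open, and it is therefore the whole box. Thus $P_i\equiv c_i^2$. By Lemma 3 (ii), $\partial_iu=c_i\epsilon_i(v_i)$ a.e. Integration gives the stated form. ∎

## 8 Proof of Theorem 4

Let $\Gamma=\partial\Omega$ and $d=\operatorname{dist}(\cdot,\Gamma)$, and let $\pi(v)$ be the set of points of $\Gamma$ nearest to $v$. Parts 1–3 prove (i), and Part 4 proves (ii) and (iii).

### Part 1. An Arc of Singular Points

We include a short proof of the case of [16] that we need. The function
$$\phi(v)=\tfrac12\big(|v|^2-d(v)^2\big)=\max_{y\in\Gamma}\big(v\cdot y-\tfrac12|y|^2\big)$$
is convex, with subdifferential $\partial\phi(v)=\operatorname{conv}\pi(v)$. Let $a$ maximize $d$ over $\Omega$, and let $O\subset\Omega$ be the open ball with center $a$ and radius $d(a)$.

By (D2), $\pi(a)$ has at least two points, so $K=\operatorname{conv}\pi(a)$ meets $O$. If $K$ contained $O$, then $\pi(a)=\partial O$, and connectedness would give $\Omega=O$. Hence there are $p\in K\cap O$ and a vector $\theta$ such that $p+\lambda\theta\notin K$ for all $\lambda>0$. The resolvent $(\mathbf I+\partial\phi)^{-1}$ is $1$-Lipschitz, so
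$$\gamma(\lambda)=(\mathbf I+\partial\phi)^{-1}(a+p+\lambda\theta)$$
is a Lipschitz arc with $\gamma(0)=a$. It satisfies
$$a+p+\lambda\theta-\gamma(\lambda)\in\operatorname{conv}\pi(\gamma(\lambda)).$$
This shows that $\gamma(\lambda)\ne a$ for $\lambda>0$. For small $\lambda$, the left side lies in $O$ and so is not in $\Gamma$. Thus $\pi(\gamma(\lambda))$ has at least two points. We restrict to a short interval of such $\lambda$ on which $|\gamma-a|\le d(a)/8$.

### Part 2. Generic Directions

The one-sided directional derivative of $d$ at $\gamma(\lambda)$ is
$$\psi_\lambda(w)=\min_{y\in\pi(\gamma(\lambda))}\frac{w\cdot(\gamma(\lambda)-y)}{d(\gamma(\lambda))}.$$
Say that $\psi_\lambda$ *splits* along a unit vector $\eta$ if $\psi_\lambda(\xi+\tau\eta)=\psi_\lambda(\xi)+\psi_\lambda(\tau\eta)$ for all $\xi\perp\eta$ and $\tau\in\mathbb R$. Suppose that it splits along $\eta$ and is differentiable at $\eta$. Its restriction to $\eta^\perp$ is then positively homogeneous and differentiable at $0$, hence linear. This forces any two points of $\pi(\gamma(\lambda))$ to differ by a multiple of $\eta$, which leaves at most two choices of $\eta$.

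By Rademacher's theorem and homogeneity, $\psi_\lambda$ is differentiable at a.e. unit vector. So, for each $\lambda$, it splits along only a null set of directions. Splitting is a Borel condition on $(\lambda,\eta)$, and $\gamma'\ne0$ on a set of positive measure. By Fubini's theorem, for a.e. $\eta$ there is a set $\Lambda$ of positive measure on which $\gamma'(\lambda)\cdot\eta\ne0$ and $\psi_\lambda$ does not split along $\eta$. For almost every rotation, all three coordinate axes have this property.

### Part 3. A Matrix of Mixed Differences

Fix such an axis and use coordinates $(x,t)$ with $t$ along it. Let $X\times J$ be the cube with center $a$ and half-side $d(a)/4$. It lies in the solid, and $d\ge d(a)/2$ on it. For $(\xi,\tau)\in\mathbb R^2\times\mathbb R$, define
$$\Delta_h(x,t)=d(x+h\xi,t+h\tau)-d(x+h\xi,t)-d(x,t+h\tau)+d(x,t).$$
For each $\lambda\in\Lambda$, failure of splitting provides a rational vector $(\xi,\tau)$ with $\tau\ne0$ and an integer $k$ such that
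$$|\Delta_h(\gamma(\lambda))|\ge h/k\qquad\text{for }0<h\le1/k. \tag{10}$$
By the area formula, the $t$-coordinates of $\gamma(\Lambda)$ form a set of positive measure. There are only countably many triples $(\xi,\tau,k)$. So for one fixed triple, the points of the arc satisfying (10) have $t$-coordinates forming a set of outer measure $\mu>0$.

For large $N$, put $h=\mu/(2|\tau|N)$. A maximal $h|\tau|$-separated subset of that set has at least $N$ elements. We thus obtain points $(x_j,t_j)$, $1\le j\le N$, that satisfy (10) and for which the intervals between $t_j$ and $t_j+h\tau$ do not overlap. Define $\mathbf M_{jl}=\Delta_h(x_j,t_l)$. The nuclear norm satisfies
$$\|\mathbf M\|_*\ge\sum_j|\mathbf M_{jj}|\ge Nh/k. \tag{11}$$

Next we bound the Frobenius norm. Put $F_j(t)=d(x_j+h\xi,t)-d(x_j,t)$, so that $|F_j|\le h|\xi|$ and $|F_j'|\le2$. By (D1), the total variation of $F_j'$ on $J$ is at most $C$. Integration by parts gives
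$$\int_J(F_j')^2\le\|F_j\|_\infty\big(\operatorname{Var}F_j'+2\|F_j'\|_\infty\big)\le Ch .$$
Since $\mathbf M_{jl}=F_j(t_l+h\tau)-F_j(t_l)$, the Cauchy–Schwarz inequality yields $\sum_l\mathbf M_{jl}^2\le h|\tau|\int_J(F_j')^2\le Ch^2$. Hence $\|\mathbf M\|_F\le Ch\sqrt N$.

Suppose that $d$ is uniformly within $\varepsilon$ of a function of rank $r$ in $t$ on the cube. The same mixed differences of that function form a matrix of rank at most $r$, entrywise within $4\varepsilon$ of $\mathbf M$. By the Eckart–Young theorem, the singular values of $\mathbf M$ beyond the $r$-th have Euclidean norm at most $4N\varepsilon$. Therefore
$$\|\mathbf M\|_*\le\sqrt r\,\|\mathbf M\|_F+4N^{3/2}\varepsilon\le Ch\sqrt{rN}+4N^{3/2}\varepsilon .$$
Take $N=C_2r$, where $C_2$ is a large fixed integer, so that the first term is at most $Nh/(2k)$. Then (11) gives $\varepsilon\ge h/(8k\sqrt N)\ge cr^{-3/2}$. Since the SDF equals $-d$ on the cube, this proves (i).

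### Part 4. Upper Bounds

We use the Kolmogorov width estimate $d_r(W_1^2,L_\infty)=O(r^{-3/2})$ [10], [11] in the following form. For a bounded interval $J$ and $r\ge2$, there is a space of functions of dimension at most $r$ that approximates every Lipschitz function $g$ on $J$ uniformly within $C_Jr^{-3/2}\operatorname{Var}g'$. For (ii), it therefore suffices to bound $\operatorname{Var}\partial_ts_\Omega(x,\cdot)$ uniformly in $x$.

If $\Omega$ is a $C^2$ domain, then $s_\Omega$ has bounded second derivatives on $\{d\le2\delta\}$ for some $\delta>0$. A segment of length $\delta$ lies either in this set or in $\{d\ge\delta\}$. In the latter case, (D1) and $|\partial_td|\le1$ bound the variation. If $\Omega$ is semialgebraic, then so is $s_\Omega$. Cell decomposition splits each line into a bounded number of intervals on which $\partial_ts_\Omega$ is monotone, and this derivative is bounded by $1$. This proves (ii).

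For (iii), we use the standard geometric mesh. It suffices to approximate $|v|$ on $[-1,1]^3$. The functions $t\mapsto(\rho^2+t^2)^{1/2}$, $0\le\rho\le2$, are holomorphic for $\operatorname{Re}t>0$ and uniformly bounded on bounded sets. Apply Chebyshev interpolation of degree $m$ on each interval $\pm[2^{-j-1},2^{-j}]$, $0\le j<m$, and use the value at $0$ on the remaining central interval. This operator has rank $O(m^2)$, uniform norm $O(m)$, and error $O(e^{-cm})$ uniformly in $\rho$. Applying it in all three variables gives ranks $O(m^2)$ and error $O(m^2e^{-cm})$, which proves (iii). ∎
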